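# Undecidability of String Stability for Linear Bidirectional Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no algorithm decides whether a homogeneous bidirectional string of linear systems with rational coefficients is exponentially stable for every length, or whether it is $L^p$ string stable for a given $p\in[1,+\infty]$. This holds for components of one fixed, large dimension. For a scalar input at the head of the string, the existence of a gain independent of the length remains undecidable even when every finite string is known to be exponentially stable. For $p=2$ this problem is $\Sigma_2^0$-complete, whereas its one-directional version is decidable. Consequently, no effectively checkable family of small-gain or Lyapunov conditions is both necessary and sufficient. The results are applied to linear cruise controllers with communication between neighbours.

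## 1. Introduction

A string is a chain of identical systems, each coupled to its neighbours. Strings model vehicle platoons, mechanical chains and spatially discretized partial differential equations. Since the length is not fixed in advance, one asks for stability properties that hold for all lengths. This is the subject of string stability ([21], [13]; see [5] for a survey).

Many criteria are available, among them frequency-domain results for scalar couplings ([13], [16], [25]). Karafyllis, Theodosis and Papageorgiou [7] recently gave trajectory-based and Lyapunov-based sufficient conditions for general bidirectional strings. They closed by asking for necessary conditions, at least for linear strings. A complete test seems a reasonable hope in that case. A linear string is described by three matrices, each length can be examined by linear algebra, and the large-size behaviour of block Toeplitz matrices has a classical theory [24].

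In this paper we prove that no such test exists. We construct one-parameter families of linear strings, of fixed component dimension, which show the following.

* It is undecidable whether the string is exponentially stable for all lengths, and whether it is $L^p$ string stable in the sense of [7] (Theorem 1 and Corollary 1).
* Suppose that all lengths are known to be exponentially stable. It is still undecidable whether the $L^p$ gain from a scalar leader input is bounded independently of the length. For $p=2$, neither the positive nor the negative instances can be enumerated (Theorem 2).
* For one-directional strings, boundedness of the $L^2$ gain is decidable, but the absence of amplification is not (Theorem 3).

Undecidability is known for switched linear systems [3], for homogeneous polynomial vector fields [18], and for the spectral gap of quantum spin systems ([4], [1]). These results rely on switching, on nonlinearity, or on a state space whose dimension grows exponentially with the size. A linear string has none of these features. Hilbert's tenth problem has also been reduced to reachability questions for a single map ([8], [2]), using a set of initial points that has a separate coordinate for each unknown. The spectral problem of a string offers only one integer, the length, and one frequency. We know of no earlier undecidability result for it.

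Our construction makes several dispersive waves travel along the string. At a common resonance, each wave fits an integer number of wavelengths into the string, and the reflection at the far end evaluates a polynomial at these integers. The gain of a round trip reaches its critical value only when the polynomial vanishes. The idea of extracting many integers from one real variable by oscillating functions is due to Richardson [15]. His nested trigonometric expressions are not available here, and we use expansions in a large base instead. Instability caused by repeated reflection between two boundaries is well known in numerical analysis [23].

Section 2 presents the stability notions, and Section 3 states the main results. Section 4 draws the consequences for Lyapunov-based criteria, and Section 5 treats cruise controllers. The proofs are collected in Section 6. Section 7 discusses what remains open.

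**Notation and Basic Notions.**

* The imaginary unit is $\mathrm i$, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. We write $\|y\|_{[0,t],p}$ for the $L^p$ norm of a signal on $[0,t]$. Inputs are measurable and locally bounded. The vector $\mathbf 1$ has all entries equal to 1.
* For a polynomial $f$, $\|f\|_2$ is the Euclidean norm of its coefficient vector. For a stable transfer function $G$, $\|G\|_\infty=\sup_\omega|G(\mathrm i\omega)|$.
* The letter $e$ always denotes a positive integer, and $W_1,W_2,\dots$ is a standard enumeration of the recursively enumerable (r.e.) sets of positive integers.
* A set is $\Sigma^0_2$ if it is defined by a formula $\exists\gamma\,\forall n\,(\dots)$ over the integers with a decidable bracket. It is $\Sigma^0_2$-complete if, in addition, every $\Sigma_2^0$ set reduces to it by a computable map. In that case neither the set nor its complement is r.e.

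We use the following known facts.

* **(F1)** (Davis, Putnam, Robinson, Matiyasevich; see [10]) There is a polynomial $U$ with integer coefficients such that, for $e\ge1$ and $a\in\mathbb Z$, we have $a\in W_e$ if and only if $U(e,a,y)=0$ for some integer vector $y$.
* **(F2)** (See [19]) The set $\{e:W_e\text{ finite}\}$ is $\Sigma_2^0$-complete. No r.e. set contains $\{e:W_e=\emptyset\}$ and is disjoint from $\{e:W_e\text{ infinite}\}$. For the second assertion, associate with a Turing machine the set of $t$ such that it halts within $t$ steps.
* **(F3)** (Tarski [22]) First-order sentences about the ordered field $\mathbb R$ are decidable.
* **(F4)** (See [6]) The impulse response of a stable, strictly proper, scalar rational function $G$ of degree $m$ has $L^1$ norm at most twice the sum of its Hankel singular values, and hence at most $2m\|G\|_\infty$.
* **(F5)** (Littlewood's subordination theorem; see [17]) If $f,\alpha$ are polynomials with $\alpha(0)=0$ and $|\alpha|\le1$ on the unit circle, then $\|f\circ\alpha\|_2\le\|f\|_2$.
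* **(F6)** (Spijker [20]) If a rational function $r$ of degree at most $k$ has no pole on a circle, then $\oint|r'(\zeta)||d\zeta|\le2\pi k\max|r|$ on that circle.

## 2. Stability Notions for Linear Strings

Let $A,B,C\in\mathbb R^{k\times k}$ and let $\Omega,S\subseteq\mathbb R^k$ contain $0$. For $n=1,2,\dots$ consider

$$\dot x_i=Ax_{i-1}+Bx_i+Cx_{i+1},\quad i=1,\dots,n,\qquad x_0=u\in\Omega,\quad x_{n+1}=w\in S.\tag{2.1}$$

The output of each component is its whole state. The string is *one-directional* if $C=0$. For zero inputs, (2.1) reads $\dot x=T_nx$, where $T_n$ is the block tridiagonal Toeplitz matrix with $B$ on the diagonal, $A$ below it and $C$ above it.

**Definition 1 (String stability, after [7]):** *Let $p\in[1,+\infty]$. The string (2.1) is $L^p$ string stable if there are continuous non-decreasing functions $a_1,a_2\ge0$, independent of $n$, and continuous functions $Q_n\ge0$, such that all solutions satisfy*

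$$\|x_i\|_{[0,t],p}\le a_1\big(\|u\|_{[0,t],p}\big)+a_2\big(\|w\|_{[0,t],p}\big)+Q_n(x(0))\tag{2.2}$$

*for $t\ge0$ and $1\le i\le n$. It is finite-gain $L^p$ string stable if $a_1,a_2$ can be taken linear.*

**Definition 2 (Internal stability):** *The string (2.1) is Hurwitz if $T_n$ is a Hurwitz matrix for every $n$. It is uniformly Lyapunov stable if $\sup_{n\ge1,\,t\ge0}|\exp(tT_n)|<+\infty$.*

**Remarks on the definitions: (a)** Every Hurwitz string is $L^p$ string stable. Indeed, there are constants $\gamma_n$ with $\|x_i\|\le\gamma_n(\|u\|+\|w\|+|x(0)|)$. Since $\gamma_nr\le r^2+\gamma_n^2$, estimate (2.2) holds with $a_1(r)=a_2(r)=r^2$ and $Q_n(\xi)=\gamma_n|\xi|+2\gamma_n^2$. Conversely, (2.2) excludes eigenvalues with positive real part, and for $p<+\infty$ it implies that the string is Hurwitz.

**(b)** It is therefore the finite-gain property that expresses uniformity in the length. All the criteria in [7] establish this stronger property. We treat both versions.

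**(c)** For $k=1$ the eigenvalues of $T_n$ are $B+2\sqrt{AC}\cos(j\pi/(n+1))$, $j=1,\dots,n$. The string is then Hurwitz exactly when $B<0$ and $4AC\le B^2$. The question is whether some test of this kind exists for every $k$.

We also consider scalar disturbances that act on all components through a vector $b\in\mathbb R^k$:

$$\dot x_i=Ax_{i-1}+Bx_i+Cx_{i+1}+bd_i,\qquad x_0=bd_0,\quad x_{n+1}=0.\tag{2.3}$$

For $d_1=\dots=d_n=0$, this is (2.1) with $\Omega=\mathbb Rb$ and $S=\{0\}$.

## 3. Undecidability of String Stability

By a *polynomial family* we mean matrices $A_e,B_e,C_e$ of a fixed size $k\times k$ whose entries are polynomials in $1/e$ with rational coefficients, together with a fixed nonzero vector $b\in\mathbb Q^k$.

**Theorem 1 (Stability for all lengths):** *There is a polynomial family with the following properties.*

**(a)** *If $W_e=\emptyset$, the string is Hurwitz and uniformly Lyapunov stable. Moreover, there are a constant $\gamma$, independent of $n$, and constants $\gamma_n$ such that the solutions of (2.3) satisfy*

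$$\|x_i\|_{[0,t],p}\le\gamma\sum_{j=0}^n\frac{\|d_j\|_{[0,t],p}}{(1+|i-j|)^2}+\gamma_n|x(0)|\tag{3.1}$$

*for all $p\in[1,+\infty]$, $t\ge0$ and $1\le i\le n$.*

**(b)** *If $W_e$ is infinite, then $T_n$ has an eigenvalue with positive real part for infinitely many $n$.*

The two alternatives are far apart, so the theorem covers many stability notions at once.

**Corollary 1:** *Let $k,b$ be as in Theorem 1 and fix $p\in[1,+\infty]$. For each property below, the set of triples of rational $k\times k$ matrices having that property is not r.e., and hence is undecidable:*

**(i)** *the string is Hurwitz;*

**(ii)** *$T_n$ is Hurwitz for all sufficiently large $n$;*

**(iii)** *the string is uniformly Lyapunov stable;*

**(iv)** *the string is $L^p$ string stable, for any fixed sets $\Omega,S$ containing $0$;*

**(v)** *the string is finite-gain $L^p$ string stable with $\Omega=\mathbb Rb$, $S=\{0\}$.*

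In applications, stability of each finite string is often known, and only the growth of the gain with the length is in doubt. The next result shows that this knowledge does not help.

**Theorem 2 (Uniform gains for internally stable strings):** *There is a polynomial family in which every string is Hurwitz and uniformly Lyapunov stable, and for which the following hold with $\Omega=\mathbb Rb$, $S=\{0\}$.*

**(a)** *If $W_e=\emptyset$, then (3.1) holds, so the string is finite-gain $L^p$ string stable for every $p\in[1,+\infty]$.*

**(b)** *If $W_e$ is finite, the string is finite-gain $L^2$ string stable.*

**(c)** *If $W_e$ is infinite, the string is not finite-gain $L^p$ string stable for any $p\in[1,+\infty]$.*

*For these input sets and every $p$, finite-gain $L^p$ string stability is therefore undecidable among rational Hurwitz strings. The set of rational triples that are finite-gain $L^2$ string stable is $\Sigma_2^0$-complete.*

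For $p=2$, coupling in both directions is essential in Theorem 2. This is shown by part (a) of the next theorem, which applies the argument of [9], [20] for the Kreiss matrix theorem. Part (b) concerns the requirement that no component amplify the leader's signal, called semi-strict string stability in [12].

**Theorem 3 (One-directional strings):** *Let $C=0$, $\Omega=\mathbb Rb$, $S=\{0\}$.*

**(a)** *Put $\Theta(\omega)=(\mathrm i\omega I-B)^{-1}A$. The string is finite-gain $L^2$ string stable if and only if $B$ is Hurwitz and there is a constant $K$ such that*

$$(|\zeta|-1)\,\big|(\zeta I-\Theta(\omega))^{-1}b\big|\le K\tag{3.2}$$

*for all $\omega\in\mathbb R$ and all $|\zeta|>1$ outside the spectrum of $\Theta(\omega)$. For rational data this is decidable.*

**(b)** *There are a polynomial family of one-directional, finite-gain $L^2$ string stable strings and a rational row vector $h$ with $hb=1$ such that the property*

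$$\|hx_i\|_{[0,t],2}\le\|hx_0\|_{[0,t],2}\quad\text{for all }i,\ t\text{ and all inputs, when }x(0)=0,\tag{3.3}$$

*holds if $W_e=\emptyset$ and fails if $W_e$ is infinite. In particular, (3.3) is undecidable.*

## 4. Limits of Lyapunov-Based Criteria

A stability criterion usually asks for a certificate that can be checked in finitely many steps. The strings that possess such a certificate form an r.e. set. Accordingly, we call any r.e. set of rational triples $(A,B,C)$ that contains only Hurwitz strings a *sound test*.

For example, take the conditions of Theorem 4 or Theorem 5 in [7], with $p=2$, full state output, $\Omega=\mathbb Rb$, $S=\{0\}$, and polynomial functions $V,g,r$ of arbitrary degree. For each degree their feasibility is decidable by (F3), so they define a sound test. So does any computable sequence of linear matrix inequalities, each of which implies that the string is Hurwitz. This allows storage functions that involve more and more neighbours.

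**Corollary 2 (Every sound test is conservative):** *Consider the family of Theorem 1.*

**(a)** *For every sound test there are infinitely many $e$ for which the string has all the properties in Theorem 1(a) but does not pass the test.*

**(b)** *If ZFC is consistent, there is an $e$ for which the string has all these properties but ZFC does not prove that it is Hurwitz.*

**(c)** *Among the strings that are not Hurwitz, the least $n$ for which $T_n$ fails to be Hurwitz is not bounded by any computable function of $e$.*

Criteria such as those of [7] can thus be improved, but never to the point of being necessary. By part (c), checking all lengths up to a computable bound does not suffice either. This does not conflict with the localized certificates of [11], which concern exponential stability of one given network. Our notions do not require a decay rate that is uniform in $n$.

## 5. Application to the Verification of Cruise Controllers

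Consider a string of vehicles

$$\dot s_i=v_{i-1}-v_i,\qquad\dot v_i=F_i,\qquad i=1,\dots,n,\tag{5.1}$$

where $s_i$ and $v_i$ are the deviations of spacing and speed from equilibrium, and the leader's speed deviation $v_0$ is the input. Each vehicle uses a time-headway law, corrected by a linear filter whose state is exchanged with both neighbours:

$$\begin{aligned}F_i&=(v_{i-1}-v_i)+(s_i-v_i)+h_1x_{i-1}+h_2x_i,\\ \dot x_i&=Ax_{i-1}+Bx_i+Cx_{i+1},\qquad x_0=bv_0,\quad x_{n+1}=0.\end{aligned}\tag{5.2}$$

**Proposition 1:** *Fix $p\in[1,+\infty]$. No algorithm decides, from rational $A,B,C,b,h_1,h_2$, whether there is a constant $\gamma$ such that the solutions of (5.1), (5.2) with zero initial state satisfy*

$$\|(s_i,v_i)\|_{[0,t],p}\le\gamma\|v_0\|_{[0,t],p}\quad\text{for all }n,\ i,\ t,\ v_0.\tag{5.3}$$

*This remains true when the closed loop is known to be exponentially stable for every $n$.*

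The controllers in the proof are not meant for use on a road. They show that an exact verification procedure has to restrict the class of controllers, even when the vehicles are double integrators and only spacings and speeds are of interest.

## 6. Proofs

### A. Encoding a Diophantine Equation in a Frequency Response

On the unit circle we write

$$z=\exp(\mathrm i\theta),\qquad\eta=\sin^2(\theta/2)=\tfrac14(2-z-z^{-1}).$$

The ring $\mathcal L=\mathbb Q[z,z^{-1}]$ contains $\eta$ and $\mathrm i\sin\theta$, and is closed under complex conjugation on the circle. Let $\mathcal R$ be the set of sequences given by finite sums

$$F_n(\theta)=\sum_lc_l(z)\,\tau_l(z)^n,\qquad c_l,\tau_l\in\mathcal L,\quad|\tau_l|\le1\text{ on the circle}.$$

This is a ring that contains $\mathcal L$ and is closed under conjugation. Each element is bounded uniformly in $(n,\theta)$, and each real-valued element is even in $\theta$.

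**Lemma 1:** *There are positive integers $R$, $M\ge3R$, $D$ and real-valued $F^{(0)},\dots,F^{(D)}\in\mathcal R$ such that, for every $e\ge1$, the function*

$$H_n(\theta)=\eta^{-M}\sum_{l=0}^De^lF_n^{(l)}(\theta),\qquad n\ge1,\quad0<\theta\le\pi,$$

*is non-negative and has the following properties.*

**(a)** *If $W_e=\emptyset$, then $H_n\ge1$ and $\inf_{n,\theta}\eta^{3R}H_n>0$.*

**(b)** *If $W_e$ is finite, then $\inf_{n,\theta}H_n>0$.*

**(c)** *If $W_e$ is infinite, there are integers $n_l\to\infty$ and closed intervals $I_l\subset(0,\pi)$ of length $2\pi/n_l$ such that $n_l\eta^R\le4\eta^{1/2}$ on $I_l$ and $\sup_{I_l}(\eta+H_{n_l})\to0$.*

**Proof:** Let $U$ be as in (F1), and let $J-3$ be the number of entries of $y$. For variables $m_1,\dots,m_J$ put $\delta_j=m_{j+1}-m_1m_j$, $j=1,\dots,J-1$, and

$$P(e,m_1,\dots,m_J)=U(e,\delta_1,\delta_3,\dots,\delta_{J-1})^2+\big(m_1-(\delta_1\delta_2)^4\big)^2.\tag{6.1}$$

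Let $\Delta$ be the total degree of $P$ and let $\tilde P(e,m_0,\dots,m_J)=m_0^\Delta P(e,m_1/m_0,\dots,m_J/m_0)$. Set

$$N'=(J+2)\Delta+1,\qquad N=N'+2J+3,\qquad R=N+1.$$

For $j=0,\dots,J+1$ define

$$\sigma_j=\eta^{N-j}\sin\theta,\qquad\chi_j=1-\sigma_j^2+\mathrm i\sigma_j.$$

Then $\mathrm i\sigma_j,\chi_j\in\mathcal L$ and $|\chi_j|^2=1-\sigma_j^2+\sigma_j^4\le1$. The quantity $\tilde n=\eta^{-2N}\big(1-(1-\eta^{2N})^n\big)$ satisfies

$$0\le n-\tilde n\le n^2\eta^{2N},\qquad\tilde n\ge\tfrac12\min(n,\eta^{-2N}).\tag{6.2}$$

Define $\mu=(\mu_0,\dots,\mu_J)$ and $E_n$ by

$$\mu_j=\mathrm i\tilde n\sigma_j+\sum_{l=1}^{4N}\frac{(1-\chi_j^n)^l}{l},$$

$$E_n=\frac1\eta\Big[\big((\tilde n\sigma_0)^2-39-\operatorname{Re}\chi_{J+1}^n\big)^2+\sum_{j=0}^J|1-\chi_j^n|^2+|\tilde P(e,\mu)|^2\Big].\tag{6.3}$$

Finally, with a rational constant $\eta_0\in(0,1)$ that is chosen in Step 2 and does not depend on $e$, let

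$$H_n=E_n^{6R}+\eta\,|\mu_0\mu_3-\mu_1\mu_2|^4+e\eta/\eta_0.\tag{6.4}$$

This function is non-negative, and it is a polynomial in $e$ with real-valued coefficients in $\mathcal R[\eta^{-1}]$. It therefore has the required form for all large $M$.

*Step 1: approximation of the numbers of wavelengths.* In Steps 1 and 2, the implied constants and the meaning of "small" depend only on $U$. Suppose that

$$\eta\text{ is small},\qquad e\le\eta^{-1},\qquad n\le\eta^{-N-1}.\tag{6.5}$$

For $j\le J+1$ we have $0\le\sigma_j\le\eta^{N-J-1}$ and $\operatorname{Log}\chi_j=\mathrm i\sigma_j+O(\sigma_j^2)$, where $\operatorname{Log}$ is the principal logarithm. Both $n\sigma_j^2$ and, by (6.2), $(n-\tilde n)\sigma_j$ are at most $\eta^{N'}$. Hence

$$n\operatorname{Log}\chi_j=\mathrm in\sigma_j+O(\eta^{N'})=\mathrm i\tilde n\sigma_j+O(\eta^{N'}).\tag{6.6}$$

Suppose in addition that

$$|1-\chi_j^n|\le\eta^{1/4},\qquad j=0,\dots,J.\tag{6.7}$$

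The numbers $m_j=\big(n\operatorname{Log}\chi_j-\operatorname{Log}(\chi_j^n)\big)/(2\pi\mathrm i)$, $j=0,\dots,J$, are integers. By (6.6), (6.7) and the Taylor series of the logarithm,

$$2\pi m_j=\tilde n\sigma_j+O(\eta^{1/4}),\qquad\mu_j=2\pi\mathrm i\,m_j+O(\eta^{N'}).\tag{6.8}$$

In particular, $m_j$ and $\mu_j$ are $O(\eta^{-J-1})$. At arguments of this size the gradient of $\tilde P(e,\cdot)$ is $O(\eta^{-(J+2)\Delta})$, because $e\le\eta^{-1}$. By homogeneity and the choice of $N'$,

$$\begin{aligned}\tilde P(e,\mu)&=(2\pi\mathrm i)^\Delta\tilde P(e,m_0,\dots,m_J)+O(\eta),\\ \mu_0\mu_3-\mu_1\mu_2&=-4\pi^2(m_0m_3-m_1m_2)+O(\eta).\end{aligned}\tag{6.9}$$

*Step 2: a small value of $E_n$ yields a solution.* We claim that, if $\eta_0$ is small enough, then

$$e\eta\le\eta_0\ \text{ and }\ E_n\le\eta^{-1/2}\quad\Longrightarrow\quad H_n\ge\frac1{2a^4}\ \text{ for some }a\in W_e.\tag{6.10}$$

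Under these hypotheses, each quantity that is squared in the bracket of (6.3) has modulus at most $\eta^{1/4}$. Thus (6.7) holds and $37\le(\tilde n\sigma_0)^2\le41$, so that $6\le\tilde n\sigma_0\le7$. Since $\sin\theta\ge\eta^{1/2}$ for small $\eta$, we get $\tilde n\le7\eta^{-N-1/2}$. The second inequality in (6.2) then gives $n\le14\eta^{-N-1/2}\le\eta^{-N-1}$. Step 1 therefore applies.

From (6.8) and $\sigma_1=\sigma_0/\eta$ we obtain $m_0=1$ and $\eta m_1\ge1/2$. By (6.9), the integer $P(e,m_1,\dots,m_J)$ is $O(\eta^{1/4})$, so it is zero. By (6.1), $a=\delta_1$ belongs to $W_e$ and $m_1=(a\delta_2)^4$. In particular, $\delta_2=m_3-m_1m_2$ is a nonzero integer, and (6.9) gives $|\mu_0\mu_3-\mu_1\mu_2|\ge|\delta_2|$. Hence

$$H_n\ge\eta\delta_2^4=\eta m_1a^{-4}\ge\tfrac12a^{-4},$$

which proves (6.10).

If the hypotheses of (6.10) fail, then either $\eta>\eta_0/e$ and $H_n\ge1$, or $H_n\ge\eta^{-3R}$. Assertions (a) and (b) follow.

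*Step 3: a solution yields a small value of $E_n$.* Fix $e$, an element $\delta_1=a\in W_e$, and integers $\delta_3,\dots,\delta_{J-1}$ with $U(e,a,\delta_3,\dots,\delta_{J-1})=0$. The implied constants may now depend on these data. Let $\delta_2\to+\infty$ through the integers and put $q=(a\delta_2)^4$. All the $\delta_j$ are $O(q^{1/4})$. Define

$$m_0^*=1,\qquad m_1^*=q,\qquad m_{j+1}^*=qm_j^*+\delta_j\quad(1\le j\le J-1).$$

Then $P(e,m_1^*,\dots,m_J^*)=0$. Since $39<4\pi^2<40$, there is $\vartheta\in(0,1)$ with $\cos(2\pi\vartheta)=4\pi^2-39$. The number

$$X=1+\sum_{j=1}^{J-1}\delta_jq^{-j-1}+\vartheta q^{-J-1}$$

satisfies

$$Xq^j=m_j^*+O(q^{-3/4})\quad(0\le j\le J),\qquad Xq^{J+1}=qm_J^*+\vartheta.\tag{6.11}$$

Let $\theta^*\in(0,\pi)$ be the point where $\eta=1/q$. Put $n=\lfloor2\pi X/\sigma_0(\theta^*)\rfloor$ and $I=[\theta^*-\pi/n,\theta^*+\pi/n]$. Then $\theta^*\sim2q^{-1/2}$ and $n\sim\pi q^{N+1/2}$. The following estimates are uniform for $\theta\in I$.

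We have $\theta/\theta^*=1+O(q^{-N})$, so $q\eta\to1$ and $n\eta^R\sim\pi\eta^{1/2}$. In particular, (6.5) holds for large $q$. The logarithmic derivative of $\sigma_j$ is $O(1/\theta)$, and $\sigma_j(\theta^*)=q^j\sigma_0(\theta^*)$. Therefore

$$n\sigma_j=2\pi Xq^j\big(1+O(q^{-N})\big)=2\pi Xq^j+O(q^{-1}),\qquad 0\le j\le J+1.$$

Together with (6.6) and (6.11), this gives

$$\chi_j^n=1+O(q^{-3/4})\ \ (j\le J),\qquad\operatorname{Re}\chi_{J+1}^n=4\pi^2-39+O(q^{-1}),\qquad(\tilde n\sigma_0)^2=4\pi^2+O(q^{-3/4}).$$

For large $q$, (6.7) thus holds, and (6.8) shows that $m_j=m_j^*$. By (6.9), $\tilde P(e,\mu)=O(q^{-1})$. Consequently $E_n=O(q^{-1/2})$. The second line of (6.9) shows that the middle term of (6.4) tends to $(2\pi)^8a^{-4}$. Hence $H_n\to(2\pi)^8a^{-4}$, uniformly on $I$.

If $W_e$ is infinite, we take elements $a\to\infty$ of $W_e$ and, for each of them, a sufficiently large $\delta_2$. This proves (c). ◁

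### B. Construction of the Strings

Let $s$ be the Laplace variable and put

$$\lambda=\frac1{1+s},\qquad z=\frac{1-s}{1+s}=2\lambda-1.$$

The closed right half-plane, with the point at infinity, corresponds to $|z|\le1$. Polynomials in $z$ are polynomials in $\lambda$, and so they are stable transfer functions. Note that $z\eta$ is a polynomial and that $z(1-\eta)=\lambda^2$.

*The round-trip gain.* We take $\kappa=1/2$ for Theorem 1 and $\kappa=0$ for Theorem 2. Since elements of $\mathcal R$ are bounded, there is a rational $\varepsilon_0>0$ such that $\varepsilon=\varepsilon_0/e^{D}$ satisfies $\varepsilon\eta^MH_n\le1$ for all $e,n,\theta$. We extend $\eta^MH_n$ to the whole circle by its expression in $\mathcal R$. Define

$$\Gamma_n=(1-\eta^R)^{2n},\qquad\rho_n=\big(1-(1-\Gamma_n)^{2M+2}\big)\big(1-\varepsilon\eta^M(H_n-\kappa)\big).\tag{6.12}$$

The first factor of $\rho_n$ equals $\Gamma_n\sum_{l=0}^{2M+1}(1-\Gamma_n)^l$. Hence

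$$\rho_n=\Gamma_n\sum_{l=1}^{k_0}\tilde c_l\tau_l^n,$$

where the $\tau_l\in\mathcal L$ are independent of $e$, $|\tau_l|\le1$ on the circle, and the $\tilde c_l$ are polynomials in $1/e$ with coefficients in $\mathcal L$. Choose an integer $r\ge0$, independent of $e$, such that all $z^r\tau_l$ and $z^r\tilde c_l$ are polynomials in $z$. Put

$$\beta=z^{R+1}(1-\eta^R),\qquad\alpha_l=\beta z^r\tau_l,\qquad c_l=z^r\tilde c_l,\qquad\Pi=(z\eta)^M,$$

and let $\Lambda=\operatorname{diag}(\alpha_l)$, $c=(c_l)$. The polynomials $\beta$ and $\alpha_l$ are divisible by $z$ and by $\lambda^2$. On the circle,

$$|\alpha_l|\le|\beta|=1-\eta^R,\qquad|\Pi|=\eta^M.\tag{6.13}$$

The round-trip gain will be the polynomial

$$L_n=\beta^nc^T\Lambda^n\mathbf 1=z^{\nu_n}\rho_n,\qquad\nu_n=(2R+2+r)n+r.\tag{6.14}$$

*The interconnection.* Component $i$ carries the signals $Y_i=(d_i^\circ,\varphi_i,\psi_i,\varphi_i^\circ,\psi_i^\circ)$, where $\varphi_i$ has $k_0$ entries and the others are scalar. For $i=1,\dots,n$, and in the absence of initial conditions and disturbances, we impose

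$$\begin{aligned}\varphi_i&=\Lambda\varphi_{i-1}+\Lambda\mathbf 1\big(\Pi d^\circ_{i-1}+\lambda^{-1}\psi^\circ_{i-1}-\psi_i\big),\\ \psi_i&=\beta\psi_{i+1}+\beta\big(c^T\varphi_i-\lambda^{-1}\varphi^\circ_{i+1}\big),\\ \varphi_i^\circ&=\lambda c^T\varphi_{i-1},\qquad\psi_i^\circ=\lambda\psi_{i+1},\qquad d_i^\circ=0.\end{aligned}\tag{6.15}$$

Thus $\varphi$ travels forward and $\psi$ backward. The signals $\varphi^\circ,\psi^\circ$ are echoes returned by the neighbours. They cancel the coupling between $\varphi$ and $\psi$, except at the two ends, where a neighbour is missing.

Every coefficient in (6.15) is a polynomial in $\lambda$ without constant term. So, for some $k_1$ independent of $e$, the equations have the form

$$Y_i=\sum_{l=1}^{k_1}\lambda^l\big(A^{(l)}Y_{i-1}+B^{(l)}Y_i+C^{(l)}Y_{i+1}\big).$$

We realize them with the state $x_i=(x_i^{(1)},\dots,x_i^{(k_1)})$, where $x_i^{(1)}=Y_i$, by

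$$\dot x_i^{(l)}=-x_i^{(l)}+x_i^{(l+1)}+A^{(l)}x_{i-1}^{(1)}+B^{(l)}x_i^{(1)}+C^{(l)}x_{i+1}^{(1)},\qquad x_i^{(k_1+1)}:=0.\tag{6.16}$$

Let $b$ be the unit vector of the coordinate $d^\circ$ of $x^{(1)}$. This defines a polynomial family with $k=(k_0+4)k_1$.

*Solution of the equations.* We use the same letters for signals and their Laplace transforms. The inputs in (2.3) give $d_0^\circ=d_0$ and $d_i^\circ=\lambda d_i$ for $i\ge1$. All other boundary signals vanish. An initial state $\xi$ adds the term $\Xi_i=\sum_l\lambda^l\xi_i^{(l)}$ to the equation for $Y_i$. Eliminating $d^\circ,\varphi^\circ,\psi^\circ$ leaves

$$\begin{aligned}\varphi_1&=-\Lambda\mathbf 1\psi_1+\Phi_1,&\qquad\varphi_i&=\Lambda\varphi_{i-1}+\Phi_i\quad(i>1),\\ \psi_n&=\beta c^T\varphi_n+\Psi_n,&\psi_i&=\beta\psi_{i+1}+\Psi_i\quad(i<n).\end{aligned}$$

For zero initial state, the sources are

$$\Phi_i=\Pi\Lambda\mathbf 1d^\circ_{i-1},\qquad\Psi_i=0.\tag{6.17}$$

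For zero inputs, with $\Xi_0=\Xi_{n+1}=0$ and superscripts denoting entries, they are

$$\Phi_i=\Xi_i^\varphi+\Lambda\mathbf 1\big(\Pi\,\Xi_{i-1}^{d^\circ}+\lambda^{-1}\Xi_{i-1}^{\psi^\circ}\big),\qquad\Psi_i=\Xi_i^\psi-\beta\lambda^{-1}\Xi_{i+1}^{\varphi^\circ}.\tag{6.18}$$

Solving the two recursions, we obtain

$$\begin{aligned}\varphi_i&=\sum_{j\le i}\Lambda^{i-j}\Phi_j-\Lambda^i\mathbf 1\psi_1,\qquad\psi_i=\sum_{j\ge i}\beta^{j-i}\Psi_j+\beta^{n+1-i}c^T\varphi_n,\\ (1+L_n)\psi_1&=\sum_{j=1}^n\big(\beta^{j-1}\Psi_j+\beta^nc^T\Lambda^{n-j}\Phi_j\big).\end{aligned}\tag{6.19}$$

By (6.16), the eigenvectors of $T_n$ for $s\ne-1$ correspond to the nonzero solutions of (6.15) with zero boundary signals. Therefore

$$s\ne-1\text{ is an eigenvalue of }T_n\iff1+L_n(z)=0.\tag{6.20}$$

### C. Proofs of the Main Results

The following estimate will give uniform Lyapunov stability. The weight in its proof is the density of a classical Aleksandrov–Clark measure.

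**Lemma 2:** *Let $n,K$ be positive integers. Let $Z$ be a complex polynomial in $z$ that is divisible by $z^n$ and satisfies $|Z|\le1$ and $Z\ne-1$ for $|z|\le1$. Let $f,g$ be polynomials in $z$ of degree less than $Kn$. Then the impulse response of $\lambda^2fg/(1+Z)$ is bounded in modulus by $2K\|f\|_2\|g\|_2$.*

**Proof:** On the circle put

$$\varpi=\frac1{1+Z}+\frac1{1+\bar Z}-1=\frac{1-|Z|^2}{|1+Z|^2}\ge0.$$

Since $z^n$ divides $Z$, the mean of $\varpi$ is 1 and its Fourier coefficients of orders $0<|j|<n$ vanish. Thus $\frac1{2\pi}\int|f|^2\varpi\,d\theta=\|f\|_2^2$ if $\deg f<n$. If $\deg f<Kn$, splitting $f$ into $K$ blocks of $n$ consecutive coefficients bounds this integral by $K\|f\|_2^2$. The same holds for $g$. Now multiply the identity

$$\frac1{1+Z}=\varpi-\sum_{l=1}^{2K-1}(-\bar Z)^l-\frac{\bar Z^{2K}}{1+\bar Z}$$

by $\lambda^2fg$ and take inverse Fourier transforms on $s=\mathrm i\omega$. All terms are integrable in $\omega$.

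Since $\bar\lambda=\lambda/z$, the complex conjugate of the last term is $-\lambda^2\big(z^{-2}\overline{fg}\,Z^{2K}\big)/(1+Z)$. The expression in parentheses is a polynomial in $z$. The last term is therefore the conjugate of a stable transfer function, and it contributes nothing for $t>0$. Since $|\lambda|^2|d\omega|=|d\theta|/2$, the other terms contribute at most

$$\frac1{4\pi}\int_{-\pi}^{\pi}|fg|(\varpi+2K)\,d\theta\le\tfrac32K\|f\|_2\|g\|_2,$$

by the Cauchy–Schwarz inequality. ◁

**Proof of Theorem 1 and Theorem 2:** Fix $e$. The implied constants may depend on $e$, but not on $n,i,j,\theta$. In Steps 1–3 we assume that either $\kappa=0$, or $\kappa=1/2$ and $W_e=\emptyset$. In both cases $H_n-\kappa\ge H_n/2\ge0$ by Lemma 1. From (6.12) and (6.14) we get, on the circle,

$$0\le\rho_n\le1,\qquad|1+L_n|\ge1-\rho_n\ge\tfrac12\varepsilon\eta^MH_n.\tag{6.21}$$

*Step 1: the string is Hurwitz.* At points $z\ne1$ of the circle we have $\Gamma_n<1$, and so $|L_n|<1$. At $z=1$ we have $L_n=\rho_n\ge0$. Inside the disc, $|L_n(z)|\le|z|<1$ by the Schwarz lemma. Thus $1+L_n$ has no zero in $|z|\le1$, and (6.20) applies.

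*Step 2: uniform Lyapunov stability.* Let $y,\xi\in\mathbb R^{kn}$ be unit vectors. By (6.16), the free response from $\xi$ satisfies

$$x_i^{(l)}=\sum_{l'\ge l}\lambda^{l'-l+1}\big(A^{(l')}Y_{i-1}+B^{(l')}Y_i+C^{(l')}Y_{i+1}+\xi_i^{(l')}\big).$$

After elimination of $d^\circ,\varphi^\circ,\psi^\circ$, the Laplace transform of $y^T\exp(tT_n)\xi$ thus has the form

$$\lambda V_0+\lambda\sum_{i=1}^n\big(V_i^T\varphi_i+V_i'\psi_i\big).\tag{6.22}$$

Here $V_0,V_i,V_i'$ are polynomials in $z$ of bounded degree, and the sum of the squares of all their coefficients is $O(1)$. By (6.18), the same is true of the polynomials $\Phi_j/\lambda$ and $\Psi_j/\lambda$. The term $\lambda V_0$ has a uniformly bounded impulse response.

Insert (6.19) in the remaining part of (6.22), and expand these polynomials in entries and in powers of $z$. We obtain a bounded number of terms of three types:

$$\lambda^2fg,\qquad\frac{\lambda^2fg}{1+L_n},\qquad\lambda^2z^l\sum_{i\ge j}a_ia_j'\alpha^{i-j}.\tag{6.23}$$

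Here $l=O(1)$, the vectors $a,a'$ have Euclidean norm $O(1)$, and $\alpha$ is one of $\alpha_1,\dots,\alpha_{k_0},\beta$. For $\beta$, the order of the sites has been reversed. Each of $f,g$ is a sum $\sum_{i=0}^na_i\alpha^i$, with such $a$ and $\alpha$, multiplied by a polynomial of degree $O(n)$ that is $O(1)$ on the circle.

By (F5), $\|f\|_2$ and $\|g\|_2$ are $O(1)$, and their degrees are $O(n)$. Since $z^n$ divides $L_n$, Lemma 2 with $Z=0$ or $Z=L_n$ bounds the impulse responses of the first two types uniformly. For the third type, let $0<\varrho<1$ and write

$$\sum_{i\ge j}a_ia_j'(\varrho\alpha)^{i-j}=\frac1{2\pi}\int_{|\zeta|=1}\frac{\big(\sum_ia_i\zeta^{-i}\big)\big(\sum_ja_j'\zeta^j\big)}{1-\varrho\zeta\alpha}\,|d\zeta|.$$

Apply Lemma 2 under the integral, with 1 in place of $n$ and with $Z=-\varrho\zeta\alpha$, $f=z^l$, $g=1$. By the Cauchy–Schwarz inequality, the impulse response is at most $2(l+1)|a||a'|$. Letting $\varrho\to1$ gives the same bound for the third type. Hence $|\exp(tT_n)|=O(1)$, uniformly in $t\ge0$ and $n$.

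*Step 3: upper bounds for the gains.* Let $0\le j<n$; the signal $d_n^\circ$ does not affect $\varphi$ or $\psi$. By (6.17) and (6.19), the transfer function from $d_j^\circ$ to $\psi_1$ is

$$G_j=\frac{\Pi\beta^nc^T\Lambda^{n-j}\mathbf 1}{1+L_n}.\tag{6.24}$$

The transfer functions from $d_j^\circ$ to $\varphi_i$ and to $\psi_i$ are, respectively,

$$\Pi\Lambda^{i-j}\mathbf 1-G_j\Lambda^i\mathbf 1,\qquad\Pi\beta^{n+1-i}c^T\Lambda^{n-j}\mathbf 1-G_j\beta^{n+1-i}c^T\Lambda^n\mathbf 1,\tag{6.25}$$

where the term $\Pi\Lambda^{i-j}\mathbf 1$ is present only for $i>j$. By (6.13) and (6.21),

$$|G_j|=O\big((1-\eta^R)^n/H_n\big),\qquad0<\theta\le\pi.\tag{6.26}$$

All coordinates of $x_i$ are obtained by fixed stable filters from the signals $\varphi,\psi,d^\circ$ at sites within distance 2 of $i$. It therefore suffices to estimate (6.25).

If $W_e$ is finite, then Lemma 1(b), (6.13) and (6.26) show that the functions (6.25) are uniformly bounded on the imaginary axis. Parseval's identity, causality and Step 1 give Theorem 2(b).

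If $W_e=\emptyset$, we use Lemma 1(a) and $M\ge3R$. Each of the four terms in (6.25) is stable and strictly proper, has degree $O(m)$, and has modulus

$$O\big(\eta^{3R}(1-\eta^R)^m\big)=O(m^{-3})$$

on the circle, with $m=i-j$, $n$, $2n+1-i-j$ and $n$, respectively. In each case $m\ge\max(1,|i-j|)$. By (F4), the impulse responses have $L^1$ norm $O((1+|i-j|)^{-2})$. Young's inequality gives (3.1) for zero initial state, and Step 1 supplies the term $\gamma_n|x(0)|$. This proves Theorem 1(a) and Theorem 2(a).

*Step 4: the case of infinite $W_e$.* Let $\kappa\in\{0,1/2\}$, and let $n=n_l$ and $I_l$ be as in Lemma 1(c). Since $\nu_n\ge n$, the interval $I_l$ contains a point $\theta_l$ at which $z^{\nu_n}=-1$. At this point $L_n=-\rho_n$ and $0\le1-\Gamma_n\le2n\eta^R\le8\eta^{1/2}$. By (6.12), as $l\to\infty$,

$$1-\rho_n=\varepsilon\eta^M(H_n-\kappa)+O(\eta^{M+1})=\eta^M\big(-\varepsilon\kappa+o(1)\big).\tag{6.27}$$

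Let $\kappa=0$. At $\theta_l$ we have

$$|G_0|=\frac{|\Pi L_n|}{|1+L_n|}=\frac{\eta^M\rho_n}{1-\rho_n}\to+\infty.\tag{6.28}$$

If (2.2) held for some $p$ with $a_1(r)=\gamma r$, then sinusoidal inputs of large amplitude and long duration would give $\|G_0\|_\infty\le\gamma$ for every $n$. This proves Theorem 2(c).

Let $\kappa=1/2$. By (6.27), $\rho_n(\theta_l)>1$ for large $l$. The Laurent polynomial $\rho_n=z^{-\nu_n}L_n$ contains no power below $z^{-\nu_n}$. Being real on the circle, it contains none above $z^{\nu_n}$. Thus $1+L_n$ has degree at most $2\nu_n$. Suppose that all its zeros $z_j$ satisfy $|z_j|\ge1$. Then, at $z=\exp(\mathrm i\theta_l)$,

$$\operatorname{Re}\frac{zL_n'(z)}{1+L_n(z)}=\sum_j\operatorname{Re}\frac z{z-z_j}\le\nu_n,$$

because each summand is at most $1/2$. On the other hand, $zL_n'=z^{\nu_n}(\nu_n\rho_n-\mathrm i\,d\rho_n/d\theta)$. So the left-hand side equals $\nu_n\rho_n/(\rho_n-1)>\nu_n$, a contradiction. Hence $1+L_n$ has a zero in the open disc, and (6.20) gives Theorem 1(b).

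*Step 5: the last assertions of Theorem 2.* Undecidability for every $p$ follows from (a), (c) and (F2). By (b) and (c), the set $\{e:W_e\text{ finite}\}$ reduces to finite-gain $L^2$ string stability. This property holds exactly when there is an integer $\gamma$ such that, for every $n$, the matrix $T_n$ is Hurwitz and the transfer functions from $d_0$ to $x_1,\dots,x_n$ are bounded by $\gamma$ on the imaginary axis. For given $\gamma$ and $n$, that condition is decidable by (F3). The property is therefore $\Sigma_2^0$, and it is $\Sigma_2^0$-complete by (F2). ◁

**Proof of Corollary 1:** By Theorem 1 and Remark (a) of Section 2, each of the five properties holds when $W_e=\emptyset$ and fails when $W_e$ is infinite. The map $e\mapsto(A_e,B_e,C_e)$ is computable, so the assertion follows from (F2). ◁

**Proof of Corollary 2:** The set of $e$ for which the string passes a sound test is r.e. By Theorem 1(b), it contains no $e$ with $W_e$ infinite. If it missed only finitely many $e$ with $W_e=\emptyset$, adding them would contradict (F2). This proves (a).

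If some $T_n$ is not Hurwitz, ZFC proves this by a finite computation. So, if ZFC is consistent, the triples that it proves to be Hurwitz form a sound test, and (b) follows from (a). Finally, a computable bound in (c) would let us decide for which $e$ the string is Hurwitz, contrary to Theorem 1 and (F2). ◁

**Proof of Theorem 3:** (a) The matrix $T_n$ is block triangular, and the frequency response from $d_0$ to $x_i$ is $\Theta(\omega)^ib$. Hence the string is finite-gain $L^2$ string stable exactly when $B$ is Hurwitz and $\sup_{i,\omega}|\Theta(\omega)^ib|<+\infty$. Such a bound implies (3.2), by summing the series $\sum_{i\ge0}\zeta^{-i-1}\Theta(\omega)^ib$.

Conversely, assume (3.2), fix $\omega$, and let $r(\zeta)$ be an entry of $(\zeta I-\Theta(\omega))^{-1}b$. It has degree at most $k$, and by (3.2) it has no pole in $|\zeta|>1$. The corresponding entry of $\Theta(\omega)^ib$ is

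$$\frac1{2\pi\mathrm i}\oint\zeta^ir(\zeta)\,d\zeta=-\frac1{2\pi\mathrm i\,(i+1)}\oint\zeta^{i+1}r'(\zeta)\,d\zeta,$$

where we integrate over $|\zeta|=1+1/(i+1)$. By (F6) and (3.2), its modulus is at most $3kK$. The criterion is a first-order sentence over $\mathbb R$, so it is decidable by (F3).

(b) Take $\beta,\Lambda,c$ from Section 6.B with $\kappa=1/2$. Realize the equations

$$\varphi_i=\beta\Lambda(\varphi_{i-1}+\mathbf 1d^\circ_{i-1}),\qquad y_i=\beta c^T\Lambda(\varphi_{i-1}+\mathbf 1d^\circ_{i-1}),\qquad d_i^\circ=0$$

as in (6.16). Let $h$ select the coordinate $y$. Let $b$ have entry 1 in the coordinates $y$ and $d^\circ$, and 0 elsewhere. Then $C=0$ and $B+I$ is nilpotent. For zero initial state, $\varphi_i=(\beta\Lambda)^i\mathbf 1d_0$ and $y_i=L_id_0$. By (6.13), the string is finite-gain $L^2$ string stable for every $e$.

Property (3.3) is equivalent to $\|L_i\|_\infty\le1$ for all $i$. This holds by (6.21) if $W_e=\emptyset$, and it fails by (6.27) if $W_e$ is infinite. ◁

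**Proof of Proposition 1:** Take the family of Theorem 2 and add to each component a scalar state $\tilde\psi_i$ with $\dot{\tilde\psi}_i=-\tilde\psi_i+\psi_i$. Choose $h_1,h_2$ so that the correction in (5.2) is $r_i=\tilde\psi_i-\psi^\circ_{i-1}$. With $\tilde s_i=s_i-v_i$, the vehicle equations become

$$\dot{\tilde s}_i=-\tilde s_i-r_i,\qquad\dot v_i=-v_i+v_{i-1}+\tilde s_i+r_i.$$

The closed loop is a cascade of exponentially stable systems. For zero initial state, (6.15) gives $r_1=\lambda\psi_1$ and $r_i=0$ for $i\ge2$. Therefore

$$\tilde s_1=-\lambda^2G_0v_0,\qquad v_1=\big(\lambda+\lambda^2(1-\lambda)G_0\big)v_0,\qquad\tilde s_i=0,\quad v_i=\lambda v_{i-1}\quad(i\ge2).$$

The filter $\lambda$ has $L^p$ gain 1. If $W_e=\emptyset$, then (5.3) follows from Theorem 2(a). If $W_e$ is infinite, then (6.28) and $\theta_l\to0$ show that $\|\lambda^2G_0\|_\infty$ is unbounded in $n$, so (5.3) fails. The assertion follows from (F2). ◁

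## 7. Concluding Remarks

Linear homogeneous bidirectional strings admit no complete algorithmic test for stability at all lengths, or for string stability. Effective necessary and sufficient conditions can exist only for restricted classes or for other stability notions. The results leave three such cases open.

* The dimension $k$ comes from a universal Diophantine equation. It is large, and we have not computed it. The smallest dimension for which undecidability occurs is unknown.
* The strings rely on exact cancellations and on small margins at low frequencies. Our results do not address stability that is required to persist under arbitrary small perturbations of $A,B,C$.
* The finite-gain results concern inputs that enter through one vector $b$. We have not settled finite-gain string stability with $\Omega=S=\mathbb R^k$, or the variant of uniform Lyapunov stability that uses the maximum norm over the components.
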